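\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm]{geometry}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\begin{frontmatter}

\title{On the Information that the Iterations of Any Gradient Method Must Reveal about a Utility Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An administrator optimizes a confidential utility function of $n$ variables with a first-order method while an eavesdropper records the iterates. The solution is public. We determine how much further information the iterates must carry when the method may use secret step sizes, noise, and dummy queries in any way. For quadratic utilities with condition number $\kappa$, accuracy $\epsilon$, and at most $n/2$ iterations, the answer is $\Theta(n\sqrt{\kappa}\log(1/\epsilon))$ nats. For Wishart Hessians and $1\ll m\ll n$ iterations, it is asymptotically equal to $n(\sqrt\kappa-1)^2\log(1/\epsilon)/(8\sqrt\kappa)$, and we also find how it depends on $m$ outside this range. The lower bounds come from one polynomial-time test that needs no knowledge of the method. For Lipschitz concave utilities on the unit ball, the answer is $\Theta(n/\epsilon)$, although the number of iterations required is of order $1/\epsilon^2$.
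\end{abstract}

\end{frontmatter}

\section{Introduction}
Large optimization problems are commonly solved by gradient methods whose iterates travel over a network. The final decision often becomes public once it is implemented, whereas the utility function behind it encodes costs, preferences, or data that should stay secret. Farokhi, Shames, Rabbat, and Johansson~\cite{FSRJ} asked when an eavesdropper can recover a quadratic utility function from the iterates. They compared equations with unknowns under several step-size rules and recommended random, agent-dependent step sizes, a device also used in later work~\cite{WP,WN}. They further suggested that methods with fewer iterations, such as quasi-Newton methods, might minimize the leaked information.

In this paper, we optimize over all first-order methods and answer the following question: \emph{how much must the iterates reveal about the utility function, beyond its maximizer?} For quadratic utilities in high dimension, the least leakage is of order $n\sqrt\kappa\log(1/\epsilon)$ (Theorem~\ref{tho:worst}). For random least-squares problems we obtain the exact constant and the trade-off with the number of iterations (Theorem~\ref{tho:exact}). The trade-off is opposite to the one suggested in~\cite{FSRJ}: the least leakage diverges at the speed of the conjugate gradient method and decreases as more iterations are allowed. The leaked information is easy to use, since an explicit score picks out the true utility function from exponentially many others with the same solution (Theorem~\ref{tho:test}). Leakage is not in general the dimension times the iteration complexity. For nonsmooth problems it is the dimension times the \emph{square root} of that complexity (Theorem~\ref{tho:constrained}).

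The same observation model is studied in learner-private optimization~\cite{XXY}, where the secret is the optimizer of a scalar or separable function. Lower bounds on the number of iterations go back to~\cite{NY}; for randomized methods on quadratics, see~\cite{Sim,BHSW,DEM,Sha}. They do not bound leakage, because a noisy iteration can reveal arbitrarily little. Other bounds restrict the information in the \emph{answers} of the oracle~\cite{RR,LKH,MN}, whereas ours are exact and private. The communication lower bounds in~\cite{TL,AK} count the bits that describe the solution, which we give to the eavesdropper for free. We use the hidden Wishart technique of~\cite{BHSW}. Our score is in the spirit of fingerprinting arguments~\cite{BUV,ADHLR}, and our upper bounds use simulators as in zero-knowledge proofs~\cite{GMR}.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:unc} treats unconstrained problems, and Section~\ref{sec:con} treats constrained nonsmooth ones. Section~\ref{sec:conc} concludes. Two algorithms are analysed in the appendices.

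\subsection{Notation}
Logarithms are natural. The Euclidean and spectral norms are written $\|\cdot\|$, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. The Wishart law $\mathcal W_n(N)$ is the law of $G^\top G$, where $G\in\mathbb R^{N\times n}$ has independent standard Gaussian entries. For $\lambda>0$ and $y\geq0$, let
\[
\Lambda_\lambda(y)=-\log\big(1-\lambda(e^y-1)\big),
\]
with value $+\infty$ if $\lambda(e^y-1)\geq1$. This function is convex and nondecreasing, and it satisfies $\Lambda_\lambda(y)\geq\lambda y$ and $\Lambda_\lambda'(0)=\lambda$.

\section{Problem Formulation}\label{sec:form}
The administrator maximizes a concave utility $-f$. Unless stated otherwise,
\begin{equation}\label{eq:f}
f(x)=\tfrac12x^\top Qx+q^\top x,\qquad x\in\mathbb R^n,
\end{equation}
with $Q$ positive definite. The solution is $x^*$, and $J(x)=f(x)-f(x^*)$. A \emph{method with $m$ steps} is a recursion
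\begin{equation}\label{eq:method}
x[0]=0,\qquad x[k+1]=\mathcal F_k\big(\omega,(f(x[t]),\nabla f(x[t]))_{t=0}^k\big),\quad 0\leq k<m,
\end{equation}
where the $\mathcal F_k$ are Borel maps and $\omega$ is a secret random seed independent of $f$. The output is $x[m]$.

\begin{remark}
The recursion~\eqref{eq:method} includes the step-size rules of~\cite{FSRJ}, random initializations, and momentum, conjugate gradient, and quasi-Newton methods, with any added noise or dummy queries. Its one restriction is that $f$ is accessed only through its values and gradients at the iterates. Methods that read the entries of $Q$ directly are not covered.
\end{remark}

The eavesdropper observes $X=(x[k])_{k=1}^m$ and knows $x^*$, but sees neither $\omega$ nor the gradients. Given a prior on $f$, the \emph{leakage} is the conditional mutual information $I(f;X\,|\,x^*)$.

\begin{problem}[Least Leakage]
For a class $\mathcal C$ of functions, determine
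\[
\mathcal L(\mathcal C,m,\epsilon)=\inf_{\text{methods}}\ \sup_{\text{priors on }\mathcal C}I(f;X\,|\,x^*),
\]
where the infimum is over methods with $m$ steps such that $\E J(x[m])\leq\epsilon$ for every $f\in\mathcal C$.
\end{problem}

We use two standard bounds~\cite{PW}. A \emph{decoy} is a function $f'$ that, conditionally on $x^*$, has the same law as $f$ and is independent of $(f,X)$. For $s>0$ and any measurable $T\geq0$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:DV}
I(f;X\,|\,x^*)\geq s\,\E T(f,X)-\log\E e^{sT(f',X)}.
\end{equation}
A \emph{simulator} is a law $\mathbb S_{x^*}$ for the iterates that depends only on $x^*$. Every simulator satisfies
\begin{equation}\label{eq:sim}
I(f;X\,|\,x^*)\leq\E\,\KL(\Prob_{X|f}\,\|\,\mathbb S_{x^*}).
\end{equation}

Our exact results concern the following prior, in which $Q$ is the Hessian of a least-squares problem with Gaussian design.

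\begin{assumption}\label{assum:W}
The matrix $Q$ is a fixed positive multiple of $W\sim\mathcal W_n(N)$, where $N=n+d$ and $d\geq4$. The vector $q$ is independent of $W$ and uniform on a sphere centred at the origin.
\end{assumption}

The multiple and the radius can be changed by rescaling $x$ and $f$. This affects neither the leakage, nor the ratios of values of $J$, nor the score defined below. For $t\geq1$, we have~\cite[Theorem~II.13]{DS}, \cite[Proposition~10.4]{HMT}
\begin{equation}\label{eq:tails}
\Prob\big\{\|W\|^{1/2}\geq\sqrt N+\sqrt n+t\big\}\leq e^{-t^2/2},\qquad
\Prob\Big\{\lambda_{\min}(W)\leq\frac{(d+1)^2}{e^2Nt^2}\Big\}\leq t^{-d-1}.
\end{equation}

\section{Unconstrained Case}\label{sec:unc}
Let $\ell=n-m\geq6$ unless stated otherwise. We first orthonormalize the iterates. Set $\mathcal V_0=\{0\}$. For $k<m$, let $v_k$ be the unit vector along $P_{\mathcal V_k^\perp}x[k+1]$, and set $\mathcal V_{k+1}=\mathcal V_k+\spn(v_k)$. If this projection vanishes, use the first coordinate vector outside $\mathcal V_k$ in place of $x[k+1]$. These objects depend only on $X$, and $x[t]\in\mathcal V_k$ for $t\leq k$.

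For a function~\eqref{eq:f}, let $z_k$ be its minimizer over $\mathcal V_k$, and put
\[
r_k=-\nabla f(z_k)\in\mathcal V_k^\perp,\qquad p_k=P_{\mathcal V_k^\perp}x^*,\qquad \mathcal U_k=\mathcal V_k+\spn(x^*).
\]
Let $\zeta_k$ be the squared cosine of the angle between $P_{\mathcal U_k^\perp}v_k$ and $P_{\mathcal U_k^\perp}r_k$, with $\zeta_k=0$ if either vector vanishes. The \emph{score} of $f$ is
\[
T(f,X)=-\sum_{k=0}^{m-1}\log(1-\zeta_k).
\]
It can be computed for any candidate $f$ in $\mathcal O(n^2m)$ operations. The idea is that a method makes progress only by choosing $v_k$ correlated with $r_k$, and $r_k$ has a component that cannot be predicted from $x^*$.

\subsection{Identification from the Iterations}
We start by showing that decoys have low scores.

\begin{lemma}\label{lem:decoy}
Let the prior be invariant under $(Q,q)\mapsto(OQO^\top,Oq)$ for all orthogonal $O$. If $\beta\in(0,1)$ and $s=(1-\beta)\ell/2-1>0$, then every decoy satisfies $\E e^{sT(f',X)}\leq\beta^{-m/2}$.
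\end{lemma}

\begin{proof}
Condition on $(x^*,X)$. The law of the Hessian of $f'$ is then invariant under conjugation by orthogonal matrices that fix $x^*$. If $O$ fixes $\mathcal U_k$ pointwise, conjugation by $O$ sends $r_t$ to $Or_t$ for all $t\leq k$, and it leaves $\zeta_0,\dots,\zeta_{k-1}$ unchanged. Hence, given $\zeta_0,\dots,\zeta_{k-1}$, the vector $P_{\mathcal U_k^\perp}r_k$ is spherically symmetric in $\mathcal U_k^\perp$, a space of dimension $j\geq\ell$. Apart from a possible atom at zero, $\zeta_k$ thus has the conditional law $\mathrm{Beta}(\frac12,\alpha)$ with $\alpha=(j-1)/2$. For this law,
\[
\E(1-\zeta_k)^{-s}=\frac{\Gamma(\alpha-s)\,\Gamma(\alpha+\frac12)}{\Gamma(\alpha-s+\frac12)\,\Gamma(\alpha)}
\leq\Big(\frac{\alpha}{\alpha-s-\frac12}\Big)^{1/2}\leq\beta^{-1/2}.
\]
Here we used $s+\frac12\leq(1-\beta)\alpha$ and the bounds $(y-\frac12)^{1/2}\leq\Gamma(y+\frac12)/\Gamma(y)\leq y^{1/2}$, which follow from log-convexity. Iterating over $k$ proves the claim.
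\end{proof}

From now on, $z_k$ and $r_k$ refer to the true function. Let $\mathcal H_k$ be the $\sigma$-field generated by $\omega,q,Qv_0,\dots,Qv_{k-1}$. By induction on~\eqref{eq:method}, it determines $v_0,\dots,v_k$. It also determines $z_k$, $r_k$, and the component $h_k$ of $v_k$ that is $Q$-orthogonal to $\mathcal V_k$. Define
\[
c_k=h_k^\top Qh_k,\qquad \eta_k=\frac{\langle v_k,r_k\rangle^2}{\|r_k\|^2},\qquad
A_k=\frac{\|r_k\|^2}{2J(z_k)},\qquad B_k=\frac{\|r_k\|^2\|p_k\|^2}{\langle r_k,p_k\rangle^2}.
\]
Since $r_k=Q(x^*-z_k)$ is orthogonal to $\mathcal V_k$, we have
\begin{equation}\label{eq:z}
2J(z_k)=\langle r_k,p_k\rangle,\qquad z_{k+1}=z_k+\langle v_k,r_k\rangle h_k/c_k .
\end{equation}

\begin{lemma}\label{lem:W}
Let Assumption~\ref{assum:W} hold with $Q=W$. For $k<m$,
\begin{equation}\label{eq:r}
r_{k+1}=r_k-\langle v_k,r_k\rangle\big(v_k+\xi_k/\sqrt{c_k}\big),
\end{equation}
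where, given $\mathcal H_k$, $c_k\sim\chi^2_{N-k}$ and $\xi_k$ is an independent standard Gaussian vector in $\mathcal V_{k+1}^\perp$. For $k\leq m$, we have $r_k\neq0$ almost surely, $A_k\sim\chi^2_{d+1}$, and $B_k-1$ is distributed as a ratio $\chi^2_{n-k-1}/\chi^2_{d+2}$ of independent variables.
\end{lemma}

\begin{proof}
We use two facts about $S\sim\mathcal W_j(j+d)$ \cite[Theorems~3.2.10 and~3.2.12]{Mui}.
\begin{enumerate}
\item[(i)] If $S_{11}$ is a principal $i\times i$ block, then $S_{11}\sim\mathcal W_i(j+d)$, the matrix $S_{21}S_{11}^{-1/2}$ is standard Gaussian, and $S_{22}-S_{21}S_{11}^{-1}S_{12}\sim\mathcal W_{j-i}(j-i+d)$. These three matrices are independent.
\item[(ii)] For fixed $u\neq0$, $\|u\|^2/(u^\top S^{-1}u)\sim\chi^2_{d+1}$.
\end{enumerate}
With $V=[v_0\ \cdots\ v_{k-1}]$, let $S_k=Q-QV(V^\top QV)^{-1}V^\top Q$. This matrix vanishes on $\mathcal V_k$, and
\[
r_k=S_kx^*=S_kp_k,\qquad c_k=v_k^\top S_kv_k,\qquad S_{k+1}=S_k-S_kv_kv_k^\top S_k/c_k.
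\]
As in~\cite{BHSW}, we claim that given $\mathcal H_k$, the restriction of $S_k$ to $\mathcal V_k^\perp$ has the law $\mathcal W_{n-k}(N-k)$. This holds for $k=0$. Since $Q-S_k$ is $\mathcal H_k$-measurable, $\mathcal H_{k+1}$ is generated by $\mathcal H_k$ and $S_kv_k$. Fact~(i), in a basis starting with $v_k$, gives the claim for $k+1$ and shows that $S_kv_k=c_kv_k+\sqrt{c_k}\,\xi_k$. This proves~\eqref{eq:r}, and by induction $r_k\neq0$.

On $\mathcal V_k^\perp$ we have $p_k=S_k^{-1}r_k$, so~(ii) gives the law of $A_k$. In a basis starting with $r_k/\|r_k\|$, the vector $p_k$ is proportional to $(1,-S_{22}^{-1}S_{21})$. By~(i) applied to the block $S_{22}$, it follows that $B_k-1=\xi^\top S_{22}^{-1}\xi$, where $\xi$ is standard Gaussian and independent of $S_{22}\sim\mathcal W_{n-k-1}(N-k)$. Now apply~(ii) with $d+1$ in place of $d$.
\end{proof}

The next lemma shows that progress forces a high score.

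\begin{lemma}\label{lem:main}
Let Assumption~\ref{assum:W} hold, and put $\tilde\lambda=(\ell-5)/(d+5)$. For every method, there are random variables $Y_1,Y_2$ such that
\begin{equation}\label{eq:main}
T(f,X)\geq m\Lambda_{\tilde\lambda}(\Delta/m)-Y_2,\qquad\text{where}\quad \Delta=\log\frac{J(0)}{J(z_m)}-Y_1\geq0 .
\end{equation}
They satisfy $\E Y_1\leq0$ and $\E Y_2\leq\log(n/\ell)+2/d$. For each $u>0$, with probability at least $1-5e^{-u}$,
\[
Y_1\leq3u+1\qquad\text{and}\qquad Y_2\leq7u+2+\log(n/\ell).
\]
\end{lemma}

\begin{proof}
Take $Q=W$. We have $\|P_{\mathcal U_k^\perp}v_k\|^2=1-\langle v_k,p_k\rangle^2/\|p_k\|^2=\|p_{k+1}\|^2/\|p_k\|^2$. Therefore
\begin{equation}\label{eq:geom}
(1-\zeta_k)\frac{\|p_{k+1}\|^2}{\|p_k\|^2}=\mathrm{dist}\big(v_k,\,\mathcal U_k+\spn(r_k)\big)^2\leq1-\eta_k .
\end{equation}
Put $\gamma=1/(1+\tilde\lambda)=(d+5)/(\ell+d)$, $y_k=-\log(1-\gamma\eta_k)$, and $\Delta=\sum_{k<m}y_k$. Substitution shows that $-\log(1-\eta_k)=y_k+\Lambda_{\tilde\lambda}(y_k)$. Taking logarithms in~\eqref{eq:geom}, summing, and using convexity gives~\eqref{eq:main} with
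\[
Y_1=\log\frac{J(0)}{J(z_m)}-\Delta,\qquad Y_2=\log\frac{\|p_0\|^2}{\|p_m\|^2}-\Delta .
\]

To bound these variables, we need the following inequality~\cite{CH} for a standard Gaussian $\xi\in\mathbb R^j$ with $j\geq5$:
\begin{equation}\label{eq:CH}
\E\|b+\xi\|^{-2}\leq(j-4+\|b\|^2)^{-1}.
\end{equation}
Indeed, let $K$ be Poisson with mean $\|b\|^2/2$, and let $g(K)=1/(j-4+2K)$. Then $\|b+\xi\|^2\sim\chi^2_{j+2K}$, so the left side equals $\E g(K+1)$, while $1=(j-4)\E g(K)+\|b\|^2\E g(K+1)$ and $g$ is decreasing.

Apply~\eqref{eq:CH} to~\eqref{eq:r} with $j=n-k-1$. The resulting bound is concave in $c_k$, so Jensen's inequality gives
\[
\E\Big[\frac{\|r_k\|^2}{\|r_{k+1}\|^2}\,\Big|\,\mathcal H_k\Big]
\leq\E\Big[\frac{c_k}{(1-\eta_k)c_k+\eta_k(n-k-5)}\,\Big|\,\mathcal H_k\Big]
\leq\Big(1-\frac{d+5}{N-k}\,\eta_k\Big)^{-1}\leq e^{y_k}.
\]
As $y_k$ is $\mathcal H_k$-measurable, $Z=e^{-\Delta}\|r_0\|^2/\|r_m\|^2$ satisfies $\E Z\leq1$. From $\|r_k\|^2=2J(z_k)A_k$ and $\|p_k\|^2=2J(z_k)B_k/A_k$, we get
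\[
Y_1=\log\frac{ZA_m}{A_0},\qquad Y_2=\log\frac{ZA_m^2B_0}{A_0^2B_m}.
\]
By Lemma~\ref{lem:W}, $A_0$ and $A_m$ have the same law, $\E A_m\,\E A_0^{-1}=(d+1)/(d-1)\leq5/3$, and
\[
\E B_0\,\E B_m^{-1}=\frac{N-1}{d}\cdot\frac{d+2}{\ell+d+1}\leq\Big(1+\frac2d\Big)\frac n\ell .
\]
The logarithms of the $A_k$ and $B_k$ are integrable. So is $\log Z$, because $\E Z\leq1$, $Y_1\geq-\Delta$, and $\Delta$ is bounded. Jensen's inequality for $Z$, $B_0$, and $B_m^{-1}$ gives the bounds on the means. Markov's inequality for $Z$, $A_m$, $A_0^{-1}$, $B_0$, and $B_m^{-1}$ gives the tail bound.
\end{proof}

\begin{theorem}\label{tho:test}
Let Assumption~\ref{assum:W} hold, and let $\beta,s,\tilde\lambda,u$ be as above. Suppose a method achieves $J(x[m])\leq\epsilon J(0)$ with probability at least $1-\delta$. Put
\[
T_0=\tilde\lambda\big(\log(1/\epsilon)-3u-1\big)-7u-2-\log(n/\ell).
\]
In a list consisting of $f$ and $M$ decoys, $f$ has the strictly largest score with probability at least $1-\delta-5e^{-u}-M\beta^{-m/2}e^{-sT_0}$.
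\end{theorem}

\begin{proof}
Since $J(z_m)\leq J(x[m])$, Lemma~\ref{lem:main} gives $T(f,X)\geq T_0$ with probability at least $1-\delta-5e^{-u}$. By Lemma~\ref{lem:decoy} and Markov's inequality, each decoy reaches $T_0$ with probability at most $\beta^{-m/2}e^{-sT_0}$.
\end{proof}

\begin{remark}
The eavesdropper never estimates a step size. Keeping the method secret, or making its step sizes computationally hard to recover, gives no protection against this test.
\end{remark}

\subsection{Exact Leakage for Least-Squares Utilities}
Under Assumption~\ref{assum:W}, let $\mathcal L_n(m,\epsilon)$ be the infimum of the leakage over methods with $m$ steps and $\E[J(x[m])/J(0)]\leq\epsilon$. It is $+\infty$ if there is no such method. Let $n\to\infty$ with $n/d\to\lambda\in(0,\infty)$. The condition number of $Q$ then tends to $\kappa=\lim(\sqrt N+\sqrt n)^2/(\sqrt N-\sqrt n)^2$~\cite{DS}, so that
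\[
\lambda=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.
\]

\begin{theorem}\label{tho:exact}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] If $m$ is fixed, then $\mathcal L_n(m,\epsilon)/n\to\frac m2\Lambda_\lambda\big(\frac1m\log\frac1\epsilon\big)$.
\item[(b)] If $m\to\infty$ and $m/n\to0$, then $\mathcal L_n(m,\epsilon)/n\to\frac\lambda2\log\frac1\epsilon$.
\item[(c)] If $m/n\to\tau\in(0,1)$, then the upper and lower limits of $\mathcal L_n(m,\epsilon)/n$ are both $(1-\tau)^2\frac\lambda2\log\frac1\epsilon+\mathcal O_{\lambda,\tau}(\log\log\frac1\epsilon)$ as $\epsilon\to0$.
\item[(d)] If $m\geq n+1$, then $\mathcal L_n(m,\epsilon)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(d), query the $n$ coordinate vectors and output $x^*$.

\emph{Lower bounds.} Lemma~\ref{lem:main} and Jensen's inequality give $\E\Delta\geq\log(1/\epsilon)$. Combining~\eqref{eq:DV}, Lemmas~\ref{lem:decoy} and~\ref{lem:main}, and the convexity of $\Lambda_{\tilde\lambda}$, we obtain
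\[
\mathcal L_n(m,\epsilon)\geq\Big(\frac{(1-\beta)\ell}2-1\Big)\Big[m\Lambda_{\tilde\lambda}\Big(\frac1m\log\frac1\epsilon\Big)-\log\frac n\ell-\frac2d\Big]-\frac m2\log\frac1\beta .
\]
Set $\tau=0$ in cases~(a) and~(b). In all cases $\ell/n\to1-\tau$ and $\tilde\lambda\to\lambda':=(1-\tau)\lambda$. For~(a), let $n\to\infty$ and then $\beta\to0$. For~(b), do the same after using $\Lambda_{\tilde\lambda}(y)\geq\tilde\lambda y$. For~(c), use this inequality with $\beta=1/\log(1/\epsilon)$.

\emph{A noisy conjugate gradient method.} Fix an integer $K\leq m$ and numbers $\delta>0$ and $\epsilon'\in(0,1)$, all independent of $n$, such that $y=K^{-1}\log(1/\epsilon')$ satisfies $\Lambda_{\lambda'}(y)<\infty$. Put
\[
\gamma=\frac1{1+\lambda'},\qquad \eta=\frac{1-e^{-y}}{\gamma}<1,\qquad \sigma^2=\frac{\eta}{1-\eta}.
\]
Let $\sigma_k=0$ for $k<m-K$ and $\sigma_k=\sigma$ otherwise. Define
\[
u_k=\sigma_k\sqrt{n-k}\,\frac{r_k}{\|r_k\|}+w_k,\qquad 0\leq k<m,
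\]
where $w_k$ is a fresh standard Gaussian vector in $\mathcal V_k^\perp$. Here $\mathcal V_k$, $r_k$, and the related quantities refer to the auxiliary method with iterates $u_0,\dots,u_{m-1}$, to which Lemma~\ref{lem:W} applies. Scale so that $Q=W$ and $\|q\|=N$.

The actual method takes $x[k+1]=u_k$ for $k<m-1$ and outputs $x[m]=\hat z+\delta w/\sqrt m$, with $w$ standard Gaussian in $\mathcal V_m$. The point $\hat z$ is given by formula~\eqref{eq:z} for $z_m$, with $c_{m-1}$ replaced by its mean. It can be computed without querying $u_{m-1}$.

\emph{Accuracy.} In each of the last $K$ steps, the law of large numbers and Lemma~\ref{lem:W} give the following limits in probability:
\[
\eta_k\to\eta,\qquad \frac{\|r_{k+1}\|^2}{\|r_k\|^2}\to1-\gamma\eta=e^{-y},\qquad \frac{A_{k+1}}{A_k}\to1,\qquad B_k\to\frac1\gamma .
\]
Thus $J(z_m)/J(z_{m-K})\to\epsilon'$, and this ratio is at most one. Also $J(z_{m-K})\leq J(0)$, and
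\[
J(\hat z)-J(z_m)=\big(J(z_{m-1})-J(z_m)\big)\Big(1-\frac{c_{m-1}}{\E c_{m-1}}\Big)^2 .
\]
Hence the $L^2$ norm of $J(\hat z)/J(0)$ has upper limit at most $\epsilon'$.

Let $a\leq b$ be the extreme eigenvalues of $W/N$. By~\eqref{eq:tails}, $\E a^{-4}$ and $\E b^2$ stay bounded. Since $N/(2b)\leq J(0)\leq N/(2a)$, the output noise adds at most $\delta^2\E b^2$ to the mean relative error, and $\|\hat z-x^*\|^2\leq a^{-2}J(\hat z)/J(0)$. So there is $C=C(\lambda)$ with
\begin{equation}\label{eq:acc}
\limsup_n\E\frac{J(x[m])}{J(0)}\leq\epsilon'+C\delta^2,\qquad\limsup_n\E\|\hat z-x^*\|^2\leq C\epsilon'.
\end{equation}

\emph{Leakage.} It suffices to simulate $(u_0,\dots,u_{m-1},x[m])$, which determines $X$. The simulator knows $x^*$ and the earlier $u_t$, hence also $p_k$. It draws $u_k$ from the Gaussian law on $\mathcal V_k^\perp$ with mean $\sigma_k\sqrt{(n-k)\gamma}\,p_k/\|p_k\|$ and covariance $\nu_kI$, where $\nu_k=1+\sigma_k^2(1-\gamma)$. The cosine of the angle between $r_k$ and $p_k$ is $B_k^{-1/2}$. So the conditional relative entropy at step $k$ is
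\[
\frac{n-k}2\Big[\log\nu_k+\frac{1-\nu_k+\sigma_k^2\big(1+\gamma-2\sqrt{\gamma/B_k}\big)}{\nu_k}\Big].
\]
This vanishes for $k<m-K$. In the last $K$ steps, the bracket is bounded and tends in probability to $\log\nu_k=\log\frac{1-\gamma\eta}{1-\eta}=\Lambda_{\lambda'}(y)$.

For the output, the simulator replaces $\hat z$ by $P_{\mathcal V_m}x^*$, at a cost of at most $m\|\hat z-x^*\|^2/(2\delta^2)$. The chain rule and~\eqref{eq:sim} give
\[
\limsup_n\frac{I(f;X\,|\,x^*)}n\leq\frac{(1-\tau)K}2\Lambda_{\lambda'}\Big(\frac1K\log\frac1{\epsilon'}\Big)+\frac{C\tau\epsilon'}{2\delta^2}.
\]
By~\eqref{eq:acc}, the method is admissible for large $n$ whenever $\epsilon'+C\delta^2<\epsilon$. For~(a) with a finite limit, take $K=m$ and let $\epsilon'\uparrow\epsilon$. For~(b), let $K\to\infty$ and then $\epsilon'\uparrow\epsilon$. For~(c), take $\epsilon'=\epsilon/2$ and $\delta^2=\epsilon/(4C)$, and let $K\to\infty$.
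\end{proof}

\begin{remark}
The limit in~(a) is finite exactly when $\epsilon^{1/m}>(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. The right side is the rate of the conjugate gradient method on this ensemble~\cite{DT}. Beyond this threshold, the limit decreases strictly with $m$ towards the value in~(b). Dummy queries lower that value only when their number is proportional to $n$.
\end{remark}

\subsection{Arbitrary Priors}
Let $\mathcal C_\kappa$ be the class of $\kappa^{-1}$-strongly convex functions with $1$-Lipschitz gradient and $J(0)\leq1$. Let $\mathcal Q_\kappa$ consist of its members of the form~\eqref{eq:f}.

\begin{lemma}\label{lem:hard}
There are absolute constants $c>0$ and $\epsilon_0\in(0,\frac12)$ with the following property. For $\kappa\geq4\cdot10^4$ and $n\geq\sqrt\kappa$, there is a prior on $\mathcal Q_\kappa$ such that, for all $m\leq n/2$ and $\epsilon\leq\epsilon_0$, every method with $\Prob\{J(x[m])\leq4\epsilon\}\geq\frac34$ has leakage at least $cn\sqrt\kappa\log(1/\epsilon)$.
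\end{lemma}

\begin{proof}
In Assumption~\ref{assum:W}, take $d=\lceil100n/\sqrt\kappa\rceil$, $Q=W/(9N)$, and $\|q\|^2=d/(9N)$. Then $100\leq d\leq n$. Let $\mathcal E$ be the event
\[
\|W\|\leq9N,\qquad\lambda_{\min}(W)\geq\frac{d^2}{4e^2N},\qquad\frac d2\leq\frac{\|q\|^2}{q^\top W^{-1}q}\leq2d .
\]
By~\eqref{eq:tails} and Chebyshev's inequality for $\chi^2_{d+1}$, we have $\Prob(\mathcal E)\geq0.9$. On $\mathcal E$, the eigenvalues of $Q$ lie in $[\kappa^{-1},1]$ and $\frac14\leq J(0)\leq1$. Our prior is the law conditioned on $\mathcal E$. It is rotation invariant, so Lemma~\ref{lem:decoy} applies to it.

Apply Lemma~\ref{lem:main} to the unconditioned law with $u=4$. Its exceptional event has probability at most $5e^{-4}/0.9<0.11$ given $\mathcal E$. Moreover, $\tilde\lambda\geq\sqrt\kappa/250$. For $\epsilon_0\leq e^{-16}$, it follows that with probability at least $0.6$ under our prior,
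\[
T(f,X)\geq T_1:=\frac{\sqrt\kappa}{250}\big(\log(1/\epsilon)-16\big)-31 .
\]
Take $\epsilon_0$ small enough that $T_1>0$, and take $\beta=\frac12$, so that $s\geq n/9$. Since $T\geq0$, inequality~\eqref{eq:DV} bounds the leakage below by $nT_1/15-n/4$. This proves the claim for a sufficiently small $\epsilon_0$.
\end{proof}

For the upper bound, we perturb the query points of Nesterov's method~\cite{Nes}. Put $\theta=1/(2\sqrt\kappa)$, $y[0]=z[0]=w[0]=0$, and $g[k]=\nabla f(x[k])$, and iterate
\begin{equation}\label{eq:nes}
\begin{aligned}
x[k]&=\frac{y[k]+\theta z[k]}{1+\theta}+w[k],\qquad y[k+1]=x[k]-g[k],\\
z[k+1]&=(1-\theta)z[k]+\theta x[k]-g[k]/(4\theta).
\end{aligned}
\end{equation}
For $k\geq1$, the $w[k]$ are independent with law $\mathcal N(0,\theta(1-\theta/2)^kI/n)$.

\begin{theorem}\label{tho:worst}
Let $\kappa\geq4\cdot10^4$, $\epsilon\leq\epsilon_0$, and $m_0=\lceil4\sqrt\kappa\log(13/\epsilon)\rceil$. If $m_0\leq m\leq n/2$, then
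\[
cn\sqrt\kappa\log(1/\epsilon)\leq\mathcal L(\mathcal Q_\kappa,m,\epsilon)\leq\mathcal L(\mathcal C_\kappa,m,\epsilon)\leq100\,nm_0 .
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:hard} and Markov's inequality. For the upper bound, run~\eqref{eq:nes} for $m_0$ steps and then repeat the last iterate. Its accuracy and leakage are bounded in~\ref{app:A}.
\end{proof}

\begin{remark}
The theorem allows $n$ to be a constant multiple of $\sqrt\kappa\log(1/\epsilon)$. In that regime the least leakage is of order $n^2$, a constant number of nats for each entry of $Q$.
\end{remark}

\section{Constrained Case}\label{sec:con}
Let $\mathcal G$ be the class of convex $1$-Lipschitz functions on $\mathbb R^n$, to be minimized over the unit ball $\mathcal X$. Here $x^*$ is the minimizer of least norm, and $\nabla f$ is the subgradient of least norm. The output must lie in $\mathcal X$, but the other iterates need not. In high dimension, accuracy $\epsilon$ takes on the order of $1/\epsilon^2$ iterations~\cite{NY}. We show that these iterations need reveal only $\mathcal O(n\epsilon)$ nats each, on average.

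Let $F=f+\mathrm{dist}(\cdot,\mathcal X)$, $\alpha=m^{-1/2}$, and $R[0]=z[1]=y[1]=0$. For $1\leq k\leq m$, put
\begin{equation}\label{eq:avg}
\begin{aligned}
R[k]&=R[k-1]+z[k]+y[k], & x[k]&=(R[k]+w[k])/k,\\
z[k+1]&=z[k]-\alpha g[k], & y[k+1]&=(1-\alpha)y[k]-\alpha g[k].
\end{aligned}
\end{equation}
The $w[k]$ are independent with law $\mathcal N(0,mI/n)$, and $g[k]\in\partial F(x[k])$ is computed from $\nabla f(x[k])$. The last iterate is projected onto $\mathcal X$ before it is announced. Querying at running averages follows~\cite{NS,Cut}. The additional sequence $y$ controls the oscillation of the trajectory, which makes the trajectory predictable.

\begin{theorem}\label{tho:constrained}
There are absolute constants $c_1,\epsilon_1>0$ such that, for $\epsilon\leq\epsilon_1$ and $\lceil81/\epsilon^2\rceil\leq m\leq n/2$,
\[
c_1n/\epsilon\leq\mathcal L(\mathcal G,m,\epsilon)\leq900\,n/\epsilon .
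\]
\end{theorem}

\begin{proof}
By~\ref{app:B}, the method~\eqref{eq:avg} has mean error at most $9/\sqrt m$ and leakage at most $90n\sqrt m$. Running it with $\lceil81/\epsilon^2\rceil$ steps and repeating the output gives the upper bound.

For the lower bound, put $\rho=\epsilon_0/(3\epsilon)$ and $\kappa=\rho^2/2$. For small $\epsilon_1$, Lemma~\ref{lem:hard} applies. Draw $f_0$, with minimizer $x_0^*$, from its prior, and define
\[
\phi(x)=\sqrt{2f_0(x)+3}=\sqrt{(x-x_0^*)^\top Q(x-x_0^*)+3+2f_0(x_0^*)},\qquad f(x)=\phi(\rho x)/\rho .
\]
Since $-1\leq f_0(x_0^*)\leq0$ and $\|Q\|\leq1$, the function $f$ is differentiable and lies in $\mathcal G$. Its minimizer $x_0^*/\rho$ is feasible because $\|x_0^*\|^2\leq2\kappa$. The value and gradient of $f$ at $x$ are determined by those of $f_0$ at $\rho x$. Hence a method for $f$ yields a method for $f_0$ with iterates $\rho x[k]$ and the same leakage.

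With probability at least $\frac34$, we have $\phi(\rho x[m])-\phi(x_0^*)\leq4\epsilon\rho=4\epsilon_0/3\leq1$. On this event,
\[
f_0(\rho x[m])-f_0(x_0^*)\leq\tfrac12\cdot\tfrac43\epsilon_0\,(2\sqrt3+1)\leq4\epsilon_0 .
\]
By Lemma~\ref{lem:hard}, the leakage is at least $cn\sqrt\kappa\log(1/\epsilon_0)$, which is a constant multiple of $n/\epsilon$.
\end{proof}

\section{Conclusions}\label{sec:conc}
We determined the least information that the iterates of a first-order method reveal about a utility function with a public solution. With at most $n/2$ iterations, no choice of step sizes, noise, or dummy queries avoids a worst-case leakage of order $n\sqrt\kappa\log(1/\epsilon)$ on quadratics. Perturbing the query points of an accelerated method attains this order, and a noisy conjugate gradient method attains the exact constant for Wishart Hessians. The exact constant for the least favourable prior remains open. So does the leakage for non-quadratic utilities when more than $n$ iterations are allowed, since our lower bounds do not apply there.

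\appendix

\section{Convergence and Leakage of the Perturbed Accelerated Method}\label{app:A}
Let $m=m_0$, $\mu=\kappa^{-1}=4\theta^2$, $a=1-\theta/2\geq\frac34$, and $\Phi_k=J(y[k])+\frac\mu2\|z[k]-x^*\|^2$. Strong convexity gives $\Phi_0\leq2$. Dropping the index $k$, put $\bar z=(1-\theta)z+\theta x$. By~\eqref{eq:nes},
\[
\theta(\bar z-x^*)=\theta(x-x^*)+(1-\theta)(x-y)-(1-\theta^2)w .
\]
Expanding the square and using the convexity of $\|\cdot\|^2$, we get
\begin{align*}
\tfrac\mu2\|z[k+1]-x^*\|^2
&\leq(1-\theta)\tfrac\mu2\|z-x^*\|^2+\theta\big(\tfrac\mu2\|x-x^*\|^2-\langle g,x-x^*\rangle\big)\\
&\qquad+(1-\theta)\langle g,y-x\rangle+(1-\theta^2)\langle g,w\rangle+\tfrac18\|g\|^2\\
&\leq(1-\theta)\Phi_k-J(x)+\tfrac14\|g\|^2+2\|w\|^2 .
\end{align*}
The second step uses strong convexity at $x^*$, convexity at $y$, and $|\langle g,w\rangle|\leq\frac18\|g\|^2+2\|w\|^2$. Smoothness gives $J(y[k+1])\leq J(x)-\frac12\|g\|^2$. Hence $\Psi_k=a^{-k}\E\Phi_k$ satisfies
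\[
a\Psi_{k+1}\leq(1-\theta)\Psi_k-\tfrac14a^{-k}\E\|g[k]\|^2+2\theta .
\]
By induction, $\Psi_k\leq4$. Summing over $k$ and using $m\geq1/\theta$ gives
\begin{equation}\label{eq:gsum}
\sum_{k<m}\frac{\E\|g[k]\|^2}{\theta a^k}\leq\frac8\theta+8m\leq16m .
\end{equation}
Smoothness also gives $J(x)\leq2J(y)+\|x-y\|^2$, and strong convexity gives $\theta^2\|z-y\|^2\leq\Phi_k$. Thus
\[
\E J(x[m])\leq3\E\Phi_m+\theta a^m\leq13a^m\leq\epsilon .
\]

For the leakage, eliminate $y$ and $z$ from~\eqref{eq:nes}. With $x[-1]=g[-1]=0$,
\begin{align*}
x[k+1]&=\frac{2x[k]-(1-\theta)x[k-1]+b[k]}{1+\theta}+w[k+1],\\
b[k]&=-\tfrac54g[k]+(1-\theta)g[k-1]-(1-\theta^2)w[k].
\end{align*}
The vector $b[k]$ is determined by $f$ and $x[0],\dots,x[k]$, and $\|b[k]\|^2\leq5\|g[k]\|^2+3\|g[k-1]\|^2+3\|w[k]\|^2$. The simulator runs this recursion with $b=0$. By the chain rule and~\eqref{eq:gsum}, for every $f\in\mathcal C_\kappa$ the relative entropy in~\eqref{eq:sim} is at most
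\[
\sum_{k<m}\frac{n\,\E\|b[k]\|^2}{2\theta a^{k+1}}\leq\frac n2\Big[\Big(\frac5a+\frac3{a^2}\Big)16m+\frac{3m}a\Big]\leq98\,nm .
\]

\section{Convergence and Leakage of the Averaged Subgradient Method}\label{app:B}
Let $m\geq4$ and $a=1-\alpha\geq\frac12$. In this appendix, $x[m]$ is the last iterate before projection. The function $F$ is convex and $2$-Lipschitz. Its value at any point is at least the value of $f$ at the projection of that point onto $\mathcal X$. In particular, $x^*$ minimizes $F$ over $\mathbb R^n$.

For $k\geq2$, the point $x'=(R[k-1]+w[k])/(k-1)$ has the same law as $x[k-1]$. Convexity gives
\[
kF(x[k])-(k-1)F(x')-F(x^*)\leq\langle g[k],\,z[k]+y[k]-x^*\rangle .
\]
For $k=1$, the same holds without the term in $x'$ and with an extra term $\langle g[1],w[1]\rangle$ on the right, whose mean is at most $2\sqrt m$. Expanding $\|z[k+1]-x^*\|^2$ and $\|y[k+1]\|^2$ and summing over $1\leq k\leq m$, we get
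\begin{align*}
\sum_k\langle g[k],z[k]-x^*\rangle&\leq\frac1{2\alpha}+2\alpha m=\frac52\sqrt m,\\
\sum_k\langle g[k],y[k]\rangle&\leq-\frac{1+a}{2a}\sum_k\|y[k]\|^2+\frac{2\alpha m}a\leq-\sum_k\|y[k]\|^2+4\sqrt m .
\end{align*}
Taking expectations and telescoping yields
\begin{equation}\label{eq:energy}
m\,\E\big[F(x[m])-F(x^*)\big]+\sum_{k=1}^m\E\|y[k]\|^2\leq9\sqrt m .
\end{equation}
Both terms on the left are nonnegative. In particular, the projected output has mean error at most $9/\sqrt m$.

For the leakage, let $L$ be the $m\times m$ lower shift matrix, acting on sequences indexed by $1,\dots,m$. Put $H=\alpha L(I-aL)^{-1}$. Then $\|(I-aL)^{-1}\|\leq\sqrt m$ and $\|H\|\leq1$, and the Frobenius norm satisfies $\|H\|_F^2\leq m\alpha^2/(1-a^2)\leq\sqrt m$.

From~\eqref{eq:avg}, $(I-L)R=z+y$ and $(I-L)(z-y)=\alpha Ly$. Hence $(I-L)^2R=(2(I-aL)-\alpha L)y$. Since $I-H=(I-L)(I-aL)^{-1}$, it follows that
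\[
(I-H)^2(R+w)=w+b,\qquad b=(I-aL)^{-1}(2I-H)y-(2I-H)Hw .
\]
The left side is an invertible causal transformation of the observed sequence $(kx[k])_k$. The vector $b[k]$ is determined by $f$ and $x[1],\dots,x[k-1]$, because $y[k]$ is and $H$ is strictly lower triangular. The simulator draws the left side as independent $\mathcal N(0,mI/n)$ vectors. By the chain rule and~\eqref{eq:energy}, the relative entropy in~\eqref{eq:sim} equals
\[
\frac n{2m}\sum_k\E\|b[k]\|^2\leq\frac nm\Big(9m\sum_k\E\|y[k]\|^2+9m\|H\|_F^2\Big)\leq90\,n\sqrt m .
\]
Projecting the last iterate cannot increase the leakage.

\end{document}
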